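# A Short Proof of Linear Regret for Online Bidding with a Strict Return on Spend (ROS) Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-bidding with i.i.d. input from an unknown distribution is studied under the return-on-spend constraint (ROSC), which forbids the expected total payment from exceeding the expected total value. The impossibility theorem of Vaze and Sinha says that every online algorithm obeying the ROSC has regret $\Omega(T)$ over $T$ slots. An elementary proof is given, whose only probabilistic estimate is a union bound. The proof needs just one ad value, and shows that the worst-case regret is exactly $T$. A separate argument shows that permitting a violation of $B$, for $1\le B\le\sqrt T/16$, still leaves regret $\Omega(T/B)$.

## 1 Introduction

This paper concerns a bidder who takes part in $T$ ad auctions, one per time slot. The bidder sees the value of the current ad slot, submits a bid, and then learns the allocation and the payment. The auctions are i.i.d., but their distribution is not disclosed. The bidder wants to collect as much value as possible without paying more, in expectation, than it collects. This requirement is the ROSC.

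The ROSC couples the slots, because the surplus from a cheap slot can pay for slots priced above their value. A benchmark that knows the distribution knows how much surplus to expect, while a learner does not. Regret measures the value lost through this ignorance.

### 1.1 Prior Work

For truthful auctions, Feng, Padmanabhan and Wang [2] obtain regret $O(\sqrt T)$ with violation $O(\sqrt T\log T)$. They remove the violation, at regret $O(\sqrt T\log T)$, when truthful bidding has an expected surplus bounded away from zero.

Aggarwal, Fikioris and Zhao [3, Theorem 4.3] give a lower bound of order $\sqrt{T/\beta}$ for a small constant surplus $\beta$, for algorithms that meet the constraint on every sample path. They also observe [3, Section 2] that an overbid cannot be repaired when the input offers no surplus. Our proof starts from the same observation.

The linear lower bound is the main result of Vaze and Sinha [1, Theorem 1], and theirs is the only earlier argument for it that we know. It compares two nearby inputs, each with two values and four prices. It then analyzes a three-variable linear program by an exchange argument, splits on how often the algorithm bids high, and combines a K-L divergence estimate with the Bretagnolle–Huber inequality. We keep their plan of comparing two threshold inputs, but choose inputs for which none of these steps is needed.

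### 1.2 Related Problems

**Inference about a mean.** Bahadur and Savage [4] showed that the mean of an unrestricted distribution cannot be usefully tested. An atom too rare to appear in the sample can change the sign of the mean. We borrow this device. It applies to our bounded prices because an arbitrarily small deficit is enough to break the ROSC.

**Average-value allocation.** Bhawalkar et al. [5] study allocation under a lower bound on the average value received. Their Example 2.7 has one item with a surplus supporting many items with a small deficit, as our input does.

**Noisy constraints.** V. Aggarwal [6, Proposition 3.3] derives a regret–violation trade-off for online convex optimization with Gaussian noise in the constraint values. That proof uses a change of measure and the Cauchy–Schwarz inequality, as does our proof of Theorem 3.

No result from these papers is used in our proofs.

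### 1.3 Our Contributions

- We give a **short, self-contained proof** of the linear lower bound of [1] (Theorem 1, proved in Section 7). It covers randomized algorithms, the ROSC in expectation, second-price auctions, and the weaker of the two benchmarks in [1].
- The same proof gives the **exact worst-case regret** $T$, even when the value is the same in all slots.
- As a supplement, we prove that violation at most $B$ forces regret $\Omega(T/B)$ for $1\le B\le \sqrt T/16$ (Theorem 3). Theorem 1 does not depend on this result.

## 2 Problem Formulation

We use the model of [1]. Slot $t=1,\dots,T$ has a value $v_t\in[0,1]$, an allocation function $x_t$ and an expected payment function $p_t$. Both functions are non-decreasing maps from bids to $[0,1]$ that vanish at zero, and $p_t(b)\le b\,x_t(b)$. The triples $(v_t,x_t,p_t)$ are i.i.d. with law $\mathcal D$, called the *input*.

An online algorithm $\mathcal A$ chooses its bid $b_t$ from $v_t$, its past observations, and private randomness independent of the triples. It may know $T$, but it is not told $\mathcal D$. Its expected value and its cumulative constraint violation are

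$$
V_{\mathcal A}(T)=\mathbb E\Big\{\sum_{t=1}^T v_tx_t(b_t)\Big\},\qquad
\mathrm{CCV}(T)=\sum_{t=1}^T\big(p_t(b_t)-v_tx_t(b_t)\big).
$$

The **ROSC** is the condition $\mathbb E\{\mathrm{CCV}(T)\}\le0$. An algorithm **strictly satisfies** the ROSC if this condition holds whatever the unknown input is.

The benchmark $\mathsf{OPT}$ knows $\mathcal D$ and maximizes expected value subject to the ROSC for $\mathcal D$. The regret is

$$
\mathcal R_{\mathcal A}(T)=\sup_{\mathcal D}\big(V_{\mathsf{OPT}}(T)-V_{\mathcal A}(T)\big).
$$

Since $v_t\le1$, we always have $\mathcal R_{\mathcal A}(T)\le T$. The supremum is taken for each $T$, so a hard input may depend on $T$, as it does in [1]. Showing the realizations to $\mathsf{OPT}$ in advance can only increase the regret.

A **threshold input** specifies a price $\theta_t\in(0,1]$ for each slot, with

$$
x_t(b)=\mathbf 1\{b\ge\theta_t\},\qquad p_t(b)=\theta_t\,\mathbf 1\{b\ge\theta_t\}.
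$$

This is a second-price auction, so Myerson's payment condition holds. Slot $t$ is **won** if $b_t\ge\theta_t$, and **lost** otherwise. A win yields value $v_t$ and adds $\theta_t-v_t$ to the CCV. A loss changes neither quantity.

## 3 WarmUp

Let every slot have value $1/2$. Let its price be $1/4$ with probability $\rho$, and $1/2+\rho/4$ otherwise. The mean price is below $1/2$, so winning all slots is feasible. A truthful bidder, who always bids $1/2$, wins only a fraction $\rho$ of them on average.

When $\rho$ is a constant, a better algorithm can notice the cheap slots and raise its bid. But winning all slots remains feasible however small $\rho$ is, and for $\rho\ll1/T$ there is usually no cheap slot to notice. We next show that in this regime every algorithm fails.

## 4 Lower Bound on Regret under the Strict ROSC

**Theorem 1.** *Let $T\ge1$, and let $\mathcal A$ strictly satisfy the ROSC. For all $v,\delta\in(0,1)$ there is a threshold input with $v_t=v$ for all $t$, not depending on $\mathcal A$, on which*

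$$
V_{\mathsf{OPT}}(T)=vT\qquad\text{and}\qquad V_{\mathcal A}(T)\le\delta vT .
$$

*Consequently $\mathcal R_{\mathcal A}(T)=T$, and in particular $\mathcal R_{\mathcal A}(T)=\Omega(T)$.*

The proof is in Section 7. Its idea is that an algorithm facing only overpriced slots must never win. Mixing in a very rare cheap slot makes it feasible to win everything, yet almost always leaves the algorithm's observations unchanged.

Letting $\delta\to0$ also settles the multiplicative version of the question.

**Corollary 2.** *For every $T$, an algorithm that strictly satisfies the ROSC has competitive ratio $\inf_{\mathcal D}V_{\mathcal A}(T)/V_{\mathsf{OPT}}(T)=0$, where the infimum is over inputs with $V_{\mathsf{OPT}}(T)>0$.*

**Remark 1.** The positive results of [1] concern other regimes. The sublinear bound for constant values assumes a drift that does not depend on $T$. The algorithm with competitive ratio near $1/2$ is only claimed to meet the ROSC with high probability.

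**Remark 2.** New inputs are also needed for a reason other than brevity. As printed, the first input in [1] has $\mathsf a+(1-r)\mathsf b=\epsilon>0$ with $\mathsf a,\mathsf b\ge0$ and $r<1/2$, which forces $\mathsf a+\mathsf b\le2\epsilon$. The second asks for $\mathsf a+\mathbb E\{X'\}=4\epsilon$ with $X'\in\{0,\mathsf b\}$. These requirements are incompatible. Theorem 1 confirms that the conclusion of [1, Theorem 1] is nevertheless correct.

## 5 Lower Bound on Regret when ROSC Violation is Permitted

The proof of Theorem 1 uses an input with no surplus and an algorithm with no tolerance for violation. Linear regret does not depend on either feature.

**Theorem 3.** *Let $1\le B\le\sqrt T/16$. Suppose that $\mathcal A$ has $\mathbb E\{\mathrm{CCV}(T)\}\le B$ on every threshold input with $v_t=1/2$ for all $t$ and $\mathbb P(\theta_t<1/2)>0$. Then on one such input,*

$$
V_{\mathsf{OPT}}(T)-V_{\mathcal A}(T)\ge\frac{T}{2880\,B}.
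$$

The proof, in Section 8, uses three inputs whose odds of a cheap slot form a geometric progression. The violation bound forces many losses on the middle input, and Cauchy–Schwarz turns these into regret on one of the other two.

**Remark 3.** Vaze and Sinha ask what regret is possible with violation $O(T^\alpha)$. For $0\le\alpha<1/2$, Theorem 3 gives the lower bound $\Omega(T^{1-\alpha})$. We do not claim a matching upper bound. Taking $B=\sqrt T/16$ shows that the worst-case regret or the worst-case expected violation is $\Omega(\sqrt T)$, which recovers their lower bound for repeated identical auctions.

## 6 Conclusions

Linear regret under the strict ROSC has an elementary cause. A bidder who has seen only overpriced slots cannot tell whether cheap slots are rare or absent. If they are absent it must win nothing, while if they are merely rare the benchmark can win everything. This yields the largest possible regret, already with one value and two prices.

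## 7 Proof of Theorem 1

**Proof.** Put $\rho=\min\{\delta/T,\,1-v\}$ and $\epsilon=\rho v/2$, so that $v<v+\epsilon\le1$. Consider two threshold inputs with $v_t=v$ for all $t$.

- **Input 1:** $\theta_t=v+\epsilon$ always.
- **Input 2:** $\theta_t=v/2$ with probability $\rho$ (a *cheap* slot), and $\theta_t=v+\epsilon$ otherwise.

**$\mathcal A$ on Input 1.** Here $\mathrm{CCV}(T)$ is $\epsilon$ times the number of slots won. The ROSC therefore forces $\mathcal A$ to win no slot, almost surely.

**$\mathcal A$ on Input 2.** Conditioned on there being no cheap slot, the auctions are exactly those of Input 1, and the law of $\mathcal A$'s private randomness is unchanged. So on this event $\mathcal A$ almost surely wins nothing. The complementary event has probability at most $\rho T\le\delta$, and no run collects more than $vT$. Hence $V_{\mathcal A}(T)\le\delta vT$.

**$\mathsf{OPT}$ on Input 2.** The constant bid $v+\epsilon$ wins every slot. It satisfies the ROSC, because

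$$
\mathbb E\{\theta_t-v\}=(1-\rho)\epsilon-\rho v/2=-\rho\epsilon<0 .
$$

Hence $V_{\mathsf{OPT}}(T)=vT$.

Thus $(1-\delta)vT\le\mathcal R_{\mathcal A}(T)\le T$. Letting $\delta\to0$ and $v\to1$ gives $\mathcal R_{\mathcal A}(T)=T$. $\square$

**Remark 4.** The proof invokes the ROSC for $\mathcal A$ only on Input 1. It is unchanged if $\mathcal A$ observes each price $\theta_t$, even before bidding.

**Remark 5.** The regret is also linear against the hindsight benchmark of [2], which must have $\mathrm{CCV}(T)\le0$ on every sample path. For $T\ge2$, use the two inputs above with $v=1/2$, $\rho=1/T$ and $\epsilon=1/(4T)$. On Input 2, one cheap slot pays for all other slots, so this benchmark wins everything whenever a cheap slot occurs. An online algorithm that obeys the ROSC on Input 1 almost surely loses every slot before the first cheap one, and all slots if there is none. Since $(1-1/T)^{T-1}\ge1/e$, its regret is at least

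$$
\frac12\sum_{t=1}^T(t-1)\,\rho(1-\rho)^{t-1}\ge\frac{T-1}{4e}.
$$

## 8 Proof of Theorem 3

**Proof.** For $j=0,1,2$, put

$$
\eta=\frac1{16B},\qquad z_j=\frac{(1-\eta)^j}{T\eta^2},\qquad \epsilon=\frac{z_0}4 .
$$

The assumed range of $B$ gives $0<z_j\le1$. Input $\mathcal D_j$ has $v_t=1/2$. Its price is $1/4$ (*cheap*) with probability $z_j/(1+z_j)$, and $1/2+\epsilon$ (*expensive*) otherwise. Write $\mathbb P^j$ and $\mathbb E^j$ for probability and expectation under $\mathcal D_j$. Let $L$ be the number of slots lost by $\mathcal A$, and let $R$ be the largest of its regrets on the three inputs.

**The constraint.** Under $\mathcal D_j$, winning every slot gives expected CCV

$$
T\,\frac{\epsilon-z_j/4}{1+z_j}=\epsilon\ell_j,\qquad\text{where }\ \ell_j=T\,\frac{1-(1-\eta)^j}{1+z_j}.
$$

Note that $\ell_0=0$, $\ell_1\ge T\eta/2$ and $\ell_2\le2T\eta$. Losing a slot instead of winning it lowers the CCV by at most $\epsilon$, so $B\ge\epsilon(\ell_1-\mathbb E^1\{L\})$. Since $B/\epsilon=T\eta/4$,

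$$
\mathbb E^1\{L\}\ge T\eta/4. \tag{1}
$$

**The benchmark.** Under $\mathcal D_j$, consider bidding $1/2+\epsilon$ with probability $(1-\eta)^j$ and $1/2$ otherwise. This policy loses only expensive slots, $\ell_j$ of them in expectation, so its expected CCV is zero. Therefore $V_{\mathsf{OPT}}(T)\ge(T-\ell_j)/2$, while $V_{\mathcal A}(T)=(T-\mathbb E^j\{L\})/2$. Taking $j=0$ and $j=2$ gives

$$
0\le\mathbb E^0\{L\}\le2R,\qquad \mathbb E^2\{L\}\le2R+2T\eta. \tag{2}
$$

**Comparing the inputs.** A price sequence $\omega$ with $k$ cheap slots has probability $\mathbb P^j(\omega)=z_j^k/(1+z_j)^T$. Since $z_1^2=z_0z_2$ and $z_0-2z_1+z_2=z_0\eta^2=1/T$,

$$
\frac{\mathbb P^1(\omega)^2}{\mathbb P^0(\omega)\,\mathbb P^2(\omega)}
=\left(\frac{(1+z_0)(1+z_2)}{(1+z_1)^2}\right)^T
=\left(1+\frac1{T(1+z_1)^2}\right)^T\le e .
$$

Let $f(\omega)\ge0$ be the expected number of slots that $\mathcal A$ loses on $\omega$, averaged over its private randomness. This function does not depend on $j$. By Cauchy–Schwarz,

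$$
\big(\mathbb E^1\{L\}\big)^2\le e\Big(\sum_\omega f(\omega)\sqrt{\mathbb P^0(\omega)\,\mathbb P^2(\omega)}\Big)^2\le e\,\mathbb E^0\{L\}\,\mathbb E^2\{L\}. \tag{3}
$$

Set $y=R/(T\eta)\ge0$. Substituting (1) and (2) into (3) gives $y(1+y)\ge1/(64e)$, and hence $y\ge1/180$. Thus $R\ge T\eta/180=T/(2880B)$. $\square$
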